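# What a Hotter Chain Can Teach: Sharp Limits on Tempered Adaptation for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempered inter-chain adaptation (TINCA) of Craiu, Rosenthal and Yang (2009) relies on the premise that a proposal learned at one temperature is a reasonable starting proposal at the next. We determine how far this premise holds for $d$-dimensional log-concave targets. First, we prove a dimension-free inequality that bounds the relative covariance spectrum of two log-concave densities by their symmetrized relative entropy. Second, we study random walk Metropolis with the inherited proposal held fixed, on targets whose Fisher information is comparable to the inverse covariance at each temperature. If the temperature is halved in $m$ optimally placed steps, the worst-case acceptance rate under the standard scaling is $\exp\{-\Theta(1+\sqrt d/m^2)\}$. After the best scalar retuning, the worst-case warm-start mixing time has order $(d+d^2/m^4)(1+d/m^2)^2$. For one step these are $e^{-\Theta(\sqrt d)}$ and $d^4$, against a constant and $d$ with the correct covariance. Finally, for a given temperature step, no rule that chooses a symmetric increment law from polynomially many independent hotter draws improves the worst-case mixing time by more than a factor $O(\log^4 d)$.

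*Keywords:* Adaptive Markov chain Monte Carlo, tempering, random walk Metropolis, log-concave distributions, lower bounds.

## 1 Introduction

The performance of random walk Metropolis depends on how well the proposal covariance matches that of the target $\pi$ (Roberts et al., 1997; Roberts and Rosenthal, 2001). The algorithm of Haario et al. (2001) learns this covariance from its own output, but it needs an initial proposal with which the chain can move. Craiu et al. (2009, Section 2.1) suggested obtaining one by tempering. Their TINCA algorithm adapts parallel chains to $\pi^{1/T}$, lowers $T$, and continues with the proposal just learned. They state as an assumption that this proposal suits the new temperature, and their experiments halve $T$ at each step. Their ergodicity theorems do not address the quality of the inherited proposal.

Tempering is known to encounter difficulties when the modes of a target have different shapes (Woodard et al., 2009). We consider log-concave targets, where there are no separated modes to find. Here temperature ratios $1+O(d^{-1/2})$ are known to change the covariance by a bounded factor. Kalai and Vempala (2006) used this to pass covariance estimates between phases of simulated annealing on convex bodies. We ask what happens for larger steps, and whether a better ladder or a better use of the hotter samples can help.

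The answer requires control of all the eigenvalues of one covariance matrix relative to another. Eldan and Klartag (2014) bounded such eigenvalues through the deficit in the Brunn–Minkowski inequality. Giannopoulos and Pafis (2026) control the ratio of covariance determinants by relative entropy. For the different path of Gaussian tilts, Gao et al. (2026) showed that the largest eigenvalue of an isotropic log-concave measure can grow to order $d^{2/5}$ and no further; see also Kook and Vempala (2026). Bounds on the extreme eigenvalues and the determinant do not suffice for our problem. We bound the sum of the square roots of the eigenvalues and their reciprocals, and show that this describes, up to constants, the spectra that tempering can produce.

Under a Fisher information condition, the inequality gives acceptance and mixing bounds for the inherited kernel, and we construct targets that attain them. All statements concern this kernel before any further adaptation.

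Section 2 defines the quantities of interest and Section 3 introduces the targets used for the lower bounds. The theorems and proofs are in Section 4. Section 5 works out the consequences for particular ladders, and Section 6 lists open questions.

## 2 The Inherited Proposal

Let $\pi\propto e^{-V}$ be a density on $\mathbf R^d$ and let $\pi_T\propto e^{-V/T}$. Write $\Sigma_T$ for the covariance of $\pi_T$ and
$$\mathcal I_T=T^{-2}\,\mathbf E_{\pi_T}[\nabla V\nabla V^\top]$$
for its Fisher information matrix. For densities $\mu,\nu$ with covariances $\Sigma_\mu,\Sigma_\nu$, the *scales of $\nu$ relative to $\mu$* are the square roots $\sigma_1\ge\dots\ge\sigma_d$ of the eigenvalues of $\Sigma_\mu^{-1}\Sigma_\nu$.

Consider a step from $T'=(1+\delta)T$ down to $T$. If adaptation at $T'$ has been fully successful, the chains at temperature $T$ start with increments $N(0,s_d\Sigma_{T'})$, where $s_d=2.4^2/d$. We call this the *inherited proposal*. For a Gaussian target all scales of $\pi_{T'}$ relative to $\pi_T$ equal $\sqrt{1+\delta}$, and for a product of Laplace densities they equal $1+\delta$. In both cases the inherited proposal has exactly the right shape.

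For a target $p$ and a symmetric increment law $Q$, the stationary acceptance rate of random walk Metropolis is
$$\mathrm{acc}(p,Q)=\mathbf E_{\xi\sim Q}\,a(\xi),\qquad a(\xi)=\int\min\{p(x),p(x+\xi)\}\,dx .$$
Let $P$ be the lazy version of this kernel, which holds with probability $1/2$. Its *warm-start mixing time* is
$$t_{\rm mix}(p,Q)=\min\{t:\ \|\mu P^t-p\|_{TV}\le 1/4\ \text{ for every probability density }\mu\le 2p\}.$$
When $Q=N(0,\Gamma)$ we write $\Gamma$ in place of $Q$. Our bounds are expressed through
$$M(d,\Lambda)=(d+\Lambda^2)(1+\Lambda)^2 .$$
Throughout, $c$ and $C$ denote positive universal constants whose values may change.

## 3 Two Families of Targets

Both constructions use a block $y\in\mathbf R^n$ containing at least half the coordinates. Its norm is concentrated around a value that depends on $T$, so it acts as a thermometer. The remaining coordinates widen or narrow according to $|y|$. Both potentials are even in each coordinate, so $\Sigma_T$ and $\mathcal I_T$ are diagonal.

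### 3.1 Hinge Targets

Let $\psi(z)=4z$ for $z\ge0$ and $\psi(z)=-4\log(1-z)$ for $z\le0$. This function is convex, with $0<\psi'\le4$. Given integers $m,k\ge1$ with $n=d-m(k+1)\ge d/2$, put
$$\eta=\frac1{40m},\qquad w=\frac{0.3\,n}{m},\qquad r_j=1.2\,n+(2j-1)w\quad(1\le j\le m).$$
The *hinge target* has potential
$$V(y,s,v)=|y|+\sum_{j=1}^m\Big[\sum_{i=1}^k\psi\Big(|s_{ji}|-\frac{\eta}{k}(|y|-r_j)\Big)+\psi\big(|v_j|+\eta(|y|-r_j)\big)\Big].\tag{1}$$
The right side is jointly convex in $(|y|,s,v)$, and its derivative in $|y|$ lies in $[0.9,1.1]$. Hence $V$ is convex. As $|y|$ falls through $r_j$, the coordinates $s_{j1},\dots,s_{jk}$ narrow and $v_j$ widens.

### 3.2 Spliced Targets

Fix $A\ge1$. Let $H(z)=z^2/2$ for $|z|\le A$ and $H(z)=A|z|-A^2/2$ otherwise. Given $0<\delta\le1$ and $\rho_1,\dots,\rho_k>0$, put $n=d-k$, $\kappa=1+\delta/2$ and $q=n(1+1/\kappa)/2$. The *spliced target* has the convex potential $V=\max\{V_h,V_c\}$, where
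$$V_h(y,s)=(1+\delta)\Big[\frac{|y|^2}2+\sum_{i=1}^kH(s_i)\Big],\qquad V_c(y,s)=\frac{\kappa|y|^2}2+\frac{\delta q}4+\sum_{i=1}^kH(\rho_is_i).\tag{2}$$
For suitable parameters, typical points at temperature $1+\delta$ see only $V_h$, and typical points at temperature $1$ see only $V_c$.

## 4 Theoretical Results

We use two conditions.

**(A1)** $V:\mathbf R^d\to\mathbf R$ is convex and $e^{-V}$ is integrable.

**(A2)** At the temperature $T$ considered, $\mathcal I_T\le L\,\Sigma_T^{-1}$, where $L\ge1$.

Gaussian targets satisfy (A2) with $L=1$. The role of (A2) is to ensure that the proposal $N(0,s_d\Sigma_T)$ works well on $\pi_T$, so that any failure is caused by the change of temperature.

We begin with the possible changes in covariance. Let $D$ denote relative entropy and $J(\mu,\nu)=D(\mu\|\nu)+D(\nu\|\mu)$.

**Theorem 4.1.** *(a) For any log-concave densities $\mu,\nu$ on $\mathbf R^d$, the relative scales satisfy*
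$$\sum_{i=1}^d\Big(\sigma_i+\frac1{\sigma_i}-2\Big)\le C\,J(\mu,\nu).\tag{3}$$
*Under (A1), for $\mu=\pi_T$ and $\nu=\pi_{(1+\delta)T}$ with $\delta\ge0$, the right side is at most $Cd\delta^2$.*

*(b) Conversely, let $0<\delta\le1$ and let $\rho_1,\dots,\rho_k>0$ satisfy $\sum_i(\rho_i+1/\rho_i)\le cd\delta^2$. There is a target satisfying (A1) for which the scales of $\pi_{1+\delta}$ relative to $\pi_1$ are, in some order, within a factor $2$ of $\rho_1,\dots,\rho_k,1,\dots,1$.*

Next comes the guarantee for the inherited proposal, allowing for estimation error.

**Theorem 4.2.** *Assume (A1), and (A2) at temperature $T$. Let $T'=(1+\delta)T$ with $0\le\delta\le1$, let $\Lambda=d\delta^2$, and let $S$ be symmetric with $\frac12\Sigma_{T'}\le S\le2\Sigma_{T'}$. Then*
$$\mathrm{acc}(\pi_T,s_dS)\ge\exp\{-CL(1+\Lambda/\sqrt d)\},$$
*and for $h=c/\{L(d+\Lambda^2)\}$,*
$$t_{\rm mix}(\pi_T,hS)\le CL\,M(d,\Lambda).$$

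An *$m$-step ladder* is a sequence $1=T_0<\dots<T_m=2$. The geometric ladder has $\delta=2^{1/m}-1\le1/m$, so the bounds of Theorem 4.2 hold with $\Lambda=d/m^2$ at each of its steps. No ladder does better in the worst case, even if it is chosen with full knowledge of the target.

**Theorem 4.3.** *There is a universal $L$ with the following property. For all $d,m\ge1$, each statement below holds for some target that satisfies (A1), and satisfies (A2) at every $T\in[1,2]$.*

*(a) Every $m$-step ladder has a step with $\mathrm{acc}(\pi_{T_{i-1}},s_d\Sigma_{T_i})\le C\exp(-c\sqrt d/m^2)$.*

*(b) Every $m$-step ladder has a step with $\inf_{h>0}t_{\rm mix}(\pi_{T_{i-1}},h\Sigma_{T_i})\ge c\,M(d,d/m^2)$.*

One might hope to extract more from the hotter samples than their covariance. A *transfer rule* receives $N$ independent draws from $\pi_{1+\delta}$, together with the value, gradient and Hessian of $V$ at each draw. It returns a symmetric increment law $Q$, not necessarily Gaussian. The rule is measurable, may be randomized, and may depend on $d$, $\delta$ and $N$.

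**Theorem 4.4.** *There is a universal $L$ with the following property. For all $d,N\ge1$, all $0<\delta\le1$ and every transfer rule, there is a target satisfying (A1), and (A2) at temperatures $1$ and $1+\delta$, such that with probability at least $3/4$,*
$$t_{\rm mix}(\pi_1,Q)\ge c\,M\Big(d,\frac{d\delta^2}{\log(2dN)}\Big).$$

### 4.1 Theorem Proofs

We use Prékopa's theorem that marginals of log-concave functions are log-concave, and the following results.

**(F1)** There is a universal $K_0$ such that every log-concave density $f$ on $\mathbf R^k$ has $\sup f\cdot(\det\mathrm{Cov}f)^{1/2}\le K_0^k$. This is the slicing theorem (Klartag and Lehec, 2025).

**(F2)** If $X$ is log-concave with mean zero and identity covariance, then $\mathrm{Var}(X^\top BX)\le8\|B\|_{HS}^2$ for every symmetric $B$ (Letwin, 2026, Theorem 1.2).

**(F3)** Let $p$ be a log-concave probability with covariance $\Sigma$, and let $B_1,B_2,B_3$ partition $\mathbf R^d$ with $\mathrm{dist}(B_1,B_2)\ge1/2$. Then
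$$p(B_3)\ge c\min\{1,\|\Sigma\|^{-1/2}\}\min\{p(B_1),p(B_2)\}.$$
This is the integrated form of the Kannan–Lovász–Simonovits inequality; see Bizeul et al. (2026).

**(F4)** If $X$ has a log-concave density $f$ on $\mathbf R^d$, then $\mathrm{Var}(\log f(X))\le d$ (see Fradelizi et al., 2016).

**(F5)** On the line, a log-concave $X$ of variance $1$ has density at most $1$ and satisfies $\mathbf P(|X-\mathbf EX|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). An even log-concave density $f$ has $1/12\le f(0)^2\,\mathrm{Var}f\le1/2$ (Hensley, 1980). If $r>0$ has density proportional to $r^{n-1}G(r)$ with $G$ log-concave, then $\mathrm{Var}\,r\le(\mathbf Er)^2/n$ (Bobkov, 2003).

Facts (F2) and (F3) come from recent preprints. We need (F2) only for the terms of (3) in which $\sigma_i$ is of order one. We need (F3) only for the mixing bound in Theorem 4.2, where using Klartag (2023) instead would cost a factor $\log d$. Theorems 4.3 and 4.4 use neither.

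The first lemma is the main step towards (3). Inequality (4) in its proof is a standard estimate for triangular transport (Talagrand, 1996; Bogachev et al., 2005). We combine it with (F1) applied to every leading marginal, and then use majorization.

**Lemma 4.1.** *Let $K=K_0\sqrt{2\pi e}$. For log-concave densities $\mu,\nu$,*
$$\sum_{i:\,\sigma_i\ge4K}\sigma_i\le4K\,D(\nu\|\mu).$$

*Proof.* Assume $D(\nu\|\mu)<\infty$. After a linear change of variables, $\Sigma_\mu=\mathbf I_d$ and $\Sigma_\nu=\mathrm{diag}(\sigma_i^2)$ with the $\sigma_i$ decreasing.

Let $X\sim\mu$ and $Y=\Phi(X)\sim\nu$, where $\Phi$ is the Knothe map. Thus $x_i\mapsto\Phi_i(x_{<i},x_i)$ is the increasing map between the successive conditional laws. These laws are log-concave, so this map is continuously differentiable inside the conditional support, with derivative
$$\Delta_i=\partial_i\Phi_i(X)=\frac{\mu(X_i\mid X_{<i})}{\nu(Y_i\mid Y_{<i})}.$$
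Put $a_i=\mathbf E\log\Delta_i$. Writing $\mathrm{Ent}$ for differential entropy, which is finite for log-concave laws,
$$a_1+\dots+a_k=\mathrm{Ent}(Y_1,\dots,Y_k)-\mathrm{Ent}(X_1,\dots,X_k).$$

For $0<t<1$ let $Z=(1-t)X+tY$. Changing variables one coordinate at a time shows that the density of $Z$, evaluated at $Z$, is $\mu(X)/\prod_i(1-t+t\Delta_i)$. The relative entropy of the law of $Z$ with respect to $\mu$ is nonnegative. Together with concavity of $\log\mu$, this gives
$$\sum_i\mathbf E\log(1-t+t\Delta_i)\le\mathbf E\log\frac{\mu(X)}{\mu(Z)}\le t\,\mathbf E\log\frac{\mu(X)}{\mu(Y)}=t\Big(D(\nu\|\mu)+\sum_ia_i\Big).$$
Since $x\mapsto\log(1-t+te^x)$ is convex, the left side is at least $\sum_i\log(1-t+te^{a_i})$. Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\sum_i\varphi(a_i)\le D(\nu\|\mu),\qquad\varphi(x)=e^x-1-x\ge0.\tag{4}$$

By (F1), $\mathrm{Ent}(Y_1,\dots,Y_k)\ge\sum_{i\le k}\log(\sigma_i/K_0)$. Gaussian laws maximize entropy for a given covariance, so $\mathrm{Ent}(X_1,\dots,X_k)\le k\log\sqrt{2\pi e}$. With $b_i=\log(\sigma_i/K)$ it follows that
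$$\sum_{i\le k}(a_i-b_i)\ge0\quad\text{for every }k.$$

Let $l$ be the number of positive $b_i$. The numbers $\varphi'(b_1),\dots,\varphi'(b_l)$ are positive and nonincreasing. Convexity and summation by parts give
$$\sum_{i\le l}\{\varphi(a_i)-\varphi(b_i)\}\ge\sum_{i\le l}\varphi'(b_i)(a_i-b_i)\ge0 .$$
The lemma now follows from (4), because $\varphi(\log x)\ge x/4$ for $x\ge4$. $\square$

For scales of order one we differentiate the covariance along a path of tilts, a method also used by Kook and Vempala (2026).

**Lemma 4.2.** *For log-concave densities $\mu,\nu$, we have $\sum_i(\log\sigma_i)^2\le2J(\mu,\nu)$.*

*Proof.* Assume $J(\mu,\nu)<\infty$, so the supports agree, and let $\ell=\log(\nu/\mu)$. The densities $\mu_t\propto\mu^{1-t}\nu^t$ are log-concave. Their covariances $C_t$ are continuous on $[0,1]$ and smooth on $(0,1)$. Since $\frac d{dt}\mathbf E_t\ell=\mathrm{Var}_t\,\ell$, we have $\int_0^1\mathrm{Var}_t\,\ell\,dt=J(\mu,\nu)$.

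Let $B_t=C_t^{-1/2}C_t'C_t^{-1/2}$ and $\tilde X=C_t^{-1/2}(X-\mathbf E_tX)$. Differentiation gives $B_t=\mathbf E_t[\tilde X\tilde X^\top(\ell-\mathbf E_t\ell)]$. By (F2),
$$\|B_t\|_{HS}^2=\mathrm{Cov}_t(\tilde X^\top B_t\tilde X,\ell)\le\|B_t\|_{HS}\,(8\,\mathrm{Var}_t\,\ell)^{1/2}.$$
Hence $\int_0^1\|B_t\|_{HS}\,dt\le(8J)^{1/2}$. This integral is the length of $(C_t)$ in the affine-invariant metric on positive definite matrices. The distance between its endpoints is $\{\sum_i(\log\sigma_i^2)^2\}^{1/2}$ (Bhatia, 2007, Chapter 6). $\square$

The next two lemmas relate the proposal to the mixing time. The upper bound uses a log-concave minorant of the target, an idea due to Lovász and Vempala (2007).

**Lemma 4.3.** *Let $p=e^{-V}$ be a density satisfying (A1), with covariance $\Sigma$. If $\Gamma$ is positive definite and $\mathrm{acc}(p,\Gamma)\ge127/128$, then $t_{\rm mix}(p,\Gamma)\le C\max\{1,\lambda_{\max}(\Gamma^{-1}\Sigma)\}$.*

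*Proof.* Take coordinates in which $\Gamma=\mathbf I_d$, and let $\xi\sim N(0,\mathbf I_d)$. Define
$$\hat V(x)=\min\{v:\mathbf P(V(x+\xi)\le v)\ge3/4\},\qquad\hat p=e^{-\hat V}.$$
The probability in this definition is log-concave in $(x,v)$, so $\hat V$ is convex. Also $\hat p\le p$, because $\mathbf P(V(x+\xi)<V(x))\le1/2$.

With probability at least $1/4$ we have $p(x+\xi)\le\hat p(x)$. Therefore $p(x)-\hat p(x)\le4\,\mathbf E(p(x)-p(x+\xi))_+$, and integration gives $\int(p-\hat p)\le1/32$. In particular the normalization of $\hat p$ has covariance at most $2\Sigma$.

Let $1/16<p(B)\le1/2$. Both $\hat p(B)$ and $\hat p(B^c)$ are at least $p(B)/2$. Put
$$B_1=\{x\in B:\mathbf P(x+\xi\in B)\ge5/8\},\qquad B_2=\{x\notin B:\mathbf P(x+\xi\notin B)\ge5/8\},$$
and let $B_3$ be the rest. Since $\|N(x,\mathbf I_d)-N(x',\mathbf I_d)\|_{TV}\le|x-x'|/2$, the sets $B_1$ and $B_2$ are at distance at least $1/2$. Either $\hat p(B_3)\ge p(B)/4$, or both $\hat p(B_1)$ and $\hat p(B_2)$ are at least $p(B)/4$. Using (F3) in the second case, we get in both cases
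$$\hat p(B_3)\ge c\min\{1,\|\Sigma\|^{-1/2}\}\,p(B).$$

From $x\in B_3$, with probability at least $1/8$ the proposal changes side and satisfies $p(x+\xi)\ge\hat p(x)$. The stationary flows in the two directions are equal, so the lazy kernel has $\int_BP(x,B^c)p(x)\,dx\ge\hat p(B_3)/32$. Its $s$-conductance for $s=1/16$ is therefore at least $\phi=c\min\{1,\|\Sigma\|^{-1/2}\}$.

For $\mu\le2p$ we have $|\mu-p|\le p$. The $s$-conductance bound of Lovász and Simonovits (1993) then reads $\|\mu P^t-p\|_{TV}\le s+(1-\phi^2/2)^t$, which proves the lemma. $\square$

**Lemma 4.4.** *Let $p$ be log-concave with covariance $\Sigma$, and let $X\sim p$. For every seminorm,*
$$a(\xi)\le2\,\mathbf P(\|X-\mathbf EX\|\ge\|\xi\|/2).\tag{5}$$
*For every symmetric $Q$ and every $\theta\ne0$, with the convention $0/0=0$,*
$$\frac1{t_{\rm mix}(p,Q)}\le C\,\mathbf E_{\xi\sim Q}\frac{(\theta^\top\xi)^2}{(\theta^\top\Sigma\theta)(\xi^\top\Sigma^{-1}\xi)}.\tag{6}$$
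*Moreover, $t_{\rm mix}(p,Q)\ge cd$ and $t_{\rm mix}(p,Q)\ge1/\{4\,\mathrm{acc}(p,Q)\}$.*

*Proof.* For each $x$, one of $x$ and $x+\xi$ is at distance at least $\|\xi\|/2$ from $\mathbf EX$. This gives (5). With the seminorm $x\mapsto|\xi^\top\Sigma^{-1}x|$, Chebyshev's inequality yields $a(\xi)\le8/(\xi^\top\Sigma^{-1}\xi)$.

Normalize $\theta^\top\Sigma\theta=1$, and let $B$ be the half-space on which $\theta^\top x$ exceeds its median. Let $(X_t)$ be the stationary lazy chain and suppose $t=t_{\rm mix}<\infty$. Applying the definition to $\mu=2p1_B$ shows that $X_0$ and $X_t$ are on different sides of $\partial B$ with probability at least $1/4$. Hence $t\,\mathrm{acc}(p,Q)\ge1/4$.

By (F5), $\theta^\top X_0$ is within $1/16$ of its median with probability at most $1/8$. Thus $\mathbf E\{\theta^\top(X_t-X_0)\}^2\ge2^{-11}$. Reversibility and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[0,1]$ bound this expectation by $t\,\mathbf E[(\theta^\top\xi)^2a(\xi)]$. This proves (6). Averaging (6) over the columns $\theta$ of $\Sigma^{-1/2}$ gives $t_{\rm mix}\ge cd$. $\square$

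We now turn to the targets of Section 3.

**Lemma 4.5.** *The hinge target (1) satisfies (A1), and satisfies (A2) with a universal $L$ at every $T\in[1,2]$. Under $\pi_T$, the radius $r=|y|$ is log-concave and*
$$\frac{nT}{1.1}\le\tau(T):=\mathbf Er\le\frac{nT}{0.9},\qquad\mathrm{Var}\,r\le5n.\tag{7}$$
*Associate with $s_{ji}$ the variable $u=\eta(r-r_j)/k$, and with $v_j$ the variable $u=-\eta(r-r_j)$. For any one of these coordinates, denoted $s$, and any $u_0>0$,*
$$\mathbf P(u\le0)\ge\tfrac12\ \Rightarrow\ \mathrm{Var}\,s\le2,\qquad\mathbf P(u\ge u_0)\ge\tfrac12\ \Rightarrow\ \mathrm{Var}\,s\ge\frac{u_0^2}{150}.\tag{8}$$

*Proof.* Put $b=4/T\in[2,4]$ and $F(z)=e^{-\psi(-z)/T}$. Thus $F(z)=e^{bz}$ for $z\le0$ and $F(z)=(1+z)^b$ for $z\ge0$. Given $r$, the coordinates $s_{ji},v_j$ are independent, with densities
$$\frac{F(u-|s|)}{Z(u)},\qquad Z(u)=2\int_{-\infty}^uF .$$
The function $Z$ is log-concave and $0\le(\log Z)'\le b$. The density of $r$ is therefore proportional to $r^{n-1}G(r)$, where $G$ is log-concave and $0.9/T\le-(\log G)'\le1.1/T$. This proves integrability. Integration by parts gives $n=\mathbf E[-r(\log G)'(r)]$, and (7) follows using (F5).

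For $u\le0$, the conditional law of $s$ is Laplace with rate $b$, whose density at zero is at least $1$. For $u\ge0$ we have
$$Z(u)\ge\tfrac25(1+u)^{b+1},\tag{9}$$
so the conditional density at zero is at most $5/\{2(1+u)\}$. Applying (F5) to the marginal law in the first case, and to the conditional laws in the second, proves (8).

It remains to bound the product of variance and Fisher information for each coordinate. By rotational symmetry, a coordinate of $y$ has variance $\mathbf Er^2/n\le Cn$ and information at most $1.21/n$.

For any other coordinate $s$, the pair $(u,s)$ has density $g(u)F(u-|s|)$, with $g$ log-concave and integrable. Hence $z=u-|s|$ has density $F\bar g$, where $\bar g(z)=2\int_z^\infty g$ is log-concave and nonincreasing. Put
$$W=\frac1{1+\max(z,0)},\qquad\lambda=\mathbf EW.$$
The information of $s$ is $b^2\,\mathbf EW^2$. Let $f$ be the density of $s$, and let $\chi=2g/\bar g=-(\log\bar g)'$, which is nonnegative and nondecreasing where $\bar g>0$. Since $F'=bWF$, Fubini's theorem gives
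$$b\lambda=\int F'\bar g=2\int Fg=2f(0)=\mathbf E\chi(z).$$
By (F5), $\mathrm{Var}\,s\le2/(b\lambda)^2$. It thus suffices to show that $\mathbf EW^2\le C\lambda^2$.

This is clear if $\lambda\ge1/4$, since $W\le1$. Otherwise let $z_0=1/(2\lambda)-1>0$. Markov's inequality gives $\mathbf P(z\le z_0)=\mathbf P(W\ge2\lambda)\le1/2$. Monotonicity of $\chi$ then gives $\chi(z_0)\le2b\lambda$. Also $\bar g(z_0)\int_{-\infty}^{z_0}F\le1$, so $\bar g(z_0)\le5(2\lambda)^{b+1}$ by (9). For $z\le z_0$ it follows that
$$\bar g(z)\le\bar g(z_0)e^{2b\lambda(z_0-z)}\le5e^4(2\lambda)^{b+1}e^{b\max(-z,0)/2}.$$
Consequently, since $b\ge2$,
$$\mathbf EW^2\le4\lambda^2+5e^4(2\lambda)^{b+1}\Big[\int_{-\infty}^0e^{bz/2}dz+\int_0^{z_0}(1+z)^{b-2}dz\Big]\le C\lambda^2.\qquad\square$$

**Lemma 4.6.** *There is a universal $A_0$ such that the following holds for the spliced target (2). Let $A\ge A_0$, $\varepsilon=4e^{-A^2/6}$, $k\ge1$ and $\Lambda=d\delta^2$, and suppose that*
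$$A^2\sum_{i=1}^k(\rho_i+1/\rho_i)\le\Lambda/200.\tag{10}$$
*Let $\nu_h\propto e^{-V_h/(1+\delta)}$ and $\nu_c\propto e^{-V_c}$, and put $G_h=\{V_h>V_c\}$ and $G_c=\{V_c>V_h\}$. Then:*

*(i) $\nu_h(G_h)\ge1-\varepsilon$ and $\nu_h1_{G_h}\le\pi_{1+\delta}\le\nu_h/(1-\varepsilon)$. The same holds for $\nu_c$, $G_c$ and $\pi_1$.*

*(ii) Up to factors in $[0.9,1.1]$, all coordinates have variance $1$ under $\pi_{1+\delta}$, while $y_i$ and $s_i$ have variances $1/\kappa$ and $\rho_i^{-2}$ under $\pi_1$.*

*(iii) If $\varepsilon\le d^{-2}$, then (A2) holds at both temperatures with a universal $L$.*

*Proof.* Condition (10) implies $n\ge d/2$ and $\Lambda\ge400A^2$. We have
$$V_h-V_c=\frac\delta4(|y|^2-q)+(1+\delta)\sum_iH(s_i)-\sum_iH(\rho_is_i).\tag{11}$$
The mean of $|y|^2$ is $n\ge q+n\delta/6$ under $\nu_h$, and $n/\kappa\le q-n\delta/6$ under $\nu_c$. Recall that $\mathbf P(|\chi_n^2-n|\ge nx)\le2e^{-nx^2/8}$ for $0<x<1$. Under either law, $|y|^2$ is therefore within $n\delta/12$ of its mean, except with probability at most $2e^{-\Lambda/2304}\le2e^{-A^2/6}$. The first term of (11) is then at least $\Lambda/96$ under $\nu_h$, and at most $-\Lambda/96$ under $\nu_c$.

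If $z$ has density proportional to $e^{-H}$, then $\mathbf Ee^{H(z)/2}\le2$, because $H(z/2)\le H(z)/2$. By Jensen's and Markov's inequalities, any weighted average of copies of $|z|$ exceeds $A$ with probability at most $2e^{-A^2/4}$. Now use $H(z)\le A|z|$. Outside an event of that probability,
$$\sum_iH(\rho_is_i)\le A^2\sum_i\rho_i\le\Lambda/200\quad\text{under }\nu_h,$$
$$(1+\delta)\sum_iH(s_i)\le2A^2\sum_i1/\rho_i\le\Lambda/100\quad\text{under }\nu_c.$$
This proves $\nu_h(G_h),\nu_c(G_c)\ge1-\varepsilon$. The density bounds follow since $V\ge V_h$ with equality on $G_h$, and likewise for $V_c$.

By (i) and Cauchy–Schwarz, each coordinate variance is within a factor $1+O(\sqrt\varepsilon)$ of its value under $\nu_h$ or $\nu_c$. The variance of $z$ tends to $1$ as $A\to\infty$. This proves (ii).

For (iii), almost everywhere $|\partial_{y_i}V|\le2|y_i|$ and
$$(\partial_{s_i}V)^2\le\min\big\{\rho_i^4s_i^2+4A^21_{G_c^c},\ \ 4s_i^2+A^2\rho_i^21_{G_h^c}\big\}.$$
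By (i), $\pi_1(G_c^c)$ and $\pi_{1+\delta}(G_h^c)$ are at most $\varepsilon$. With (ii), each product of variance and information is at most $C\{1+\varepsilon A^2\max_i(\rho_i^2+\rho_i^{-2})\}$. By (10) this is at most $C(1+\varepsilon d^2)$. $\square$

*Proof of Theorem 4.1.* Lemma 4.1 bounds the terms of (3) with $\sigma_i\ge4K$. Exchanging $\mu$ and $\nu$ bounds those with $\sigma_i\le1/(4K)$. Each remaining term is at most $C(\log\sigma_i)^2$, so Lemma 4.2 completes the proof of (3).

Let $\beta=1/T$ and $\beta'=\beta/(1+\delta)$. By (F4), $\mathrm{Var}_{\pi_{1/b}}V\le d/b^2$. Hence
$$J(\pi_T,\pi_{(1+\delta)T})=(\beta-\beta')\int_{\beta'}^{\beta}\mathrm{Var}_{\pi_{1/b}}V\,db\le\frac{d\delta^2}{1+\delta}.$$
Part (b) follows from Lemma 4.6(ii) with $A=A_0$. $\square$

*Proof of Theorem 4.2.* Take coordinates in which $\Sigma_T=\mathbf I_d$ and $S=\mathrm{diag}(\tilde\sigma_i^2)$, in decreasing order. Then $\mathcal I_T\le L\mathbf I_d$. By the min-max principle, $\tilde\sigma_i$ is within a factor $\sqrt2$ of the $i$th scale of $\pi_{T'}$ relative to $\pi_T$. Lemma 4.1, applied in both directions with $J\le\Lambda$, gives for $K_1=6K$
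$$\sum_{i:\,\tilde\sigma_i\ge K_1}\tilde\sigma_i\le C\Lambda,\qquad\mathrm{tr}\,S\le C(d+\Lambda^2),\qquad\tilde\sigma_d^{-1}\le C(1+\Lambda).\tag{12}$$

We first bound the acceptance rate for a general covariance $\Gamma$. Let $f=\sqrt{\pi_T}$, and let $\hat f$ be its unitary Fourier transform. Cauchy–Schwarz gives $a(\xi)\ge\frac12\{\int f(x)f(x+\xi)dx\}^2$. The probability density $|\hat f|^2$ has second moment matrix $\mathcal I_T/4$. For $\xi\sim N(0,\Gamma)$, Plancherel's identity and Jensen's inequality give
$$\mathbf E\int f(x)f(x+\xi)\,dx=\int e^{-\omega^\top\Gamma\omega/2}|\hat f(\omega)|^2d\omega\ge e^{-L\,\mathrm{tr}\,\Gamma/8}.$$
Thus $\mathrm{acc}(\pi_T,\Gamma)\ge\frac12e^{-L\,\mathrm{tr}\,\Gamma/4}$.

Apply this to $\Gamma=s_d\,\mathrm{diag}(\min\{\tilde\sigma_i^2,K_1^2d\})$. Since $\min\{\tilde\sigma_i^2,K_1^2d\}\le K_1\sqrt d\,\tilde\sigma_i$, (12) gives $\mathrm{tr}\,\Gamma\le C(1+\Lambda/\sqrt d)$. The ratio of the $N(0,s_dS)$ density to the $N(0,\Gamma)$ density is everywhere at least
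$$\prod_i\min\{1,K_1\sqrt d/\tilde\sigma_i\}\ge\exp\Big(-\sum_{i:\,\tilde\sigma_i\ge K_1}\frac{\tilde\sigma_i}{K_1\sqrt d}\Big)\ge e^{-C\Lambda/\sqrt d}.$$
The acceptance bound follows.

For the mixing bound, note that $1-a(\xi)\le\frac12\int|\xi^\top\nabla\pi_T|\le\frac12\sqrt L\,|\xi|$. Hence $1-\mathrm{acc}(\pi_T,hS)\le\frac12(hL\,\mathrm{tr}\,S)^{1/2}$, which is at most $1/128$ if the constant in $h$ is small enough. Lemma 4.3 and (12) give
$$t_{\rm mix}(\pi_T,hS)\le C\max\{1,(h\tilde\sigma_d^2)^{-1}\}\le CL\,M(d,\Lambda).\qquad\square$$

*Proof of Theorem 4.3.* Put $\Lambda=d/m^2$ and let $\Lambda_0$ be a large universal constant. Suppose first that $\Lambda\ge\Lambda_0$, and consider a hinge target and any $m$-step ladder.

The $m$ intervals $(r_j-w,r_j+w)$ are disjoint and lie in $(1.2n,1.8n)$. By (7), $\tau(1)<1.2n$ and $\tau(2)>1.8n$. The ladder has only $m-1$ interior temperatures, so one of the intervals contains no $\tau(T_i)$. For this $j$ there are consecutive temperatures $T<T'$ with
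$$\tau(T)\le r_j-w,\qquad\tau(T')\ge r_j+w.$$

Since $n\ge d/2$, we have $w^2\ge0.045\,n\Lambda$ and $\eta w/2\ge\Lambda/600$. By (7), at either temperature $r$ is within $w/2$ of its mean with probability at least $1/2$. Now (8) gives
$$\mathrm{Var}_T\,s_{ji}\le2,\quad\mathrm{Var}_{T'}\,s_{ji}\ge c\Lambda^2/k^2,\quad\mathrm{Var}_T\,v_j\ge c\Lambda^2,\quad\mathrm{Var}_{T'}\,v_j\le2.\tag{13}$$
The coordinates of $y$ have variances of order $n$ at both temperatures.

(a) Take $k=\lfloor c_1\Lambda/\sqrt d\rfloor$, with $c_1$ small. If $k=0$, the claim holds for the standard Gaussian target with a suitable $C$. Otherwise $\Lambda\ge\Lambda_0$ and $m(k+1)\le2c_1\sqrt d\le d/2$, so the preceding argument applies.

Use the seminorm $\|x\|=\sum_{i\le k}|s_{ji}|$. By (13), the $k$ corresponding coordinates of $\xi\sim N(0,s_d\Sigma_{T'})$ are independent with standard deviations at least $c/c_1\ge24$. Multiplying their maximal joint density by the volume of an $\ell_1$ ball gives
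$$\mathbf P(\|\xi\|\le4k)\le\frac{(8k)^k}{k!\,(24\sqrt{2\pi})^k}\le e^{-k}.$$

Let $X\sim\pi_T$. Given any value $r\le r_j$, the $|s_{ji}|$ are independent exponentials of rate at least $2$. Their sum exceeds $2k$ with probability at most $2^ke^{-2k}\le e^{-k}$. Also $k\le c_1\sqrt\Lambda$, so (F5) and (7) give
$$\mathbf P(r>r_j)\le e^{1-w/\sqrt{5n}}\le e^{1-k}.$$
By (5), the acceptance rate is at most $e^{-k}+2(e^{-k}+e^{1-k})\le9e^{-k}$. This proves (a).

(b) If $\Lambda<\Lambda_0$, take the standard Gaussian target and use $t_{\rm mix}\ge cd$. Otherwise take $k=3$, so that $m(k+1)\le d/2$. By (13), three relative scales are at least $c\Lambda$ and the scale of $v_j$ is at most $C/\Lambda$. The $n$ scales of $y$ are at least $c$.

Apply (6) with $\theta$ in the direction of $v_j$. The factor $h$ cancels. With independent chi-squared variables,
$$\frac1{t_{\rm mix}(\pi_T,h\Sigma_{T'})}\le\frac C{\Lambda^2}\,\mathbf E\frac{\chi_1^2}{\chi_n^2+\Lambda^2\chi_3^2}\le\frac C{\Lambda^2}\min\Big\{\frac1{n-2},\frac1{\Lambda^2}\Big\}\le\frac C{M(d,\Lambda)}.\tag{14}$$
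Here we used $\mathbf E[1/\chi_l^2]=1/(l-2)$ for $l\ge3$. $\square$

*Proof of Theorem 4.4.* Let $A^2=C_1\log(2dN)$, with $C_1$ so large that $A\ge A_0$ and $\varepsilon=4e^{-A^2/6}\le\min\{d^{-2},1/(100N)\}$. Put $\rho=d\delta^2/(1600A^2)$. It suffices to prove the bound $cM(d,\rho)$. If $\rho<1$, take the standard Gaussian target and use $t_{\rm mix}\ge cd$.

Otherwise take the spliced target with $k=4$ and $(\rho_1,\dots,\rho_4)=(\rho,\rho,\rho,1/\rho)$. Condition (10) holds. For an orthogonal matrix $U$, let $\pi^U$ have potential $V(Ux)$. By Lemma 4.6, each $\pi^U$ satisfies (A1), and satisfies (A2) at both temperatures.

On the open set $G=G_h\cap\{\max_i|s_i|<A\}$ we have $V(x)=(1+\delta)|x|^2/2$. The proof of Lemma 4.6 shows that $\nu_h(|s_i|\ge A)\le2e^{-A^2/4}\le\varepsilon/2$. On $[-A,A]$, the density of $s_i$ under $\nu_h$ is at most the standard normal density. With Lemma 4.6(i), these observations give
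$$\pi_{1+\delta}(G^c)\le3\varepsilon,\qquad\|\pi_{1+\delta}-N(0,\mathbf I_d)\|_{TV}\le3\varepsilon .$$
For every $U$, the law of the rule's input is therefore within $6N\varepsilon\le0.06$ in total variation of its law under the potential $(1+\delta)|x|^2/2$. Let $Q_0$ be the output of the rule on this Gaussian input.

Let $e(U,Q)$ be the expectation in (6) for the target $\pi_1^U$, with $\theta$ the rotated direction of $s_4$. Take $U$ Haar distributed and independent of $Q_0$. The integrand in (6) is homogeneous of degree zero in $\xi$, and $U\xi$ has a uniform direction when $\xi\ne0$. On averaging over $U$ we may thus replace $U\xi$ by a standard Gaussian vector. By Lemma 4.6(ii) and the calculation in (14),
$$\mathbf E\,e(U,Q_0)\le\frac C{\rho^2}\,\mathbf E\frac{\chi_1^2}{\chi_n^2+\rho^2\chi_3^2}\le\frac{C_2}{M(d,\rho)}.$$
By Fubini's theorem and Markov's inequality, some fixed $U$ has $e(U,Q_0)\le10C_2/M(d,\rho)$ with probability at least $0.9$. On the true input from $\pi^U$, the same bound holds with probability at least $0.84$. Inequality (6) finishes the proof. $\square$

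## 5 Examples

### 5.1 Ladders with $d^{\alpha}$ Steps

Consider targets that satisfy (A1) and satisfy (A2) throughout $[1,2]$, with a fixed and sufficiently large $L$. Theorems 4.2 and 4.3 determine the performance of the worst step of the best ladder, for the worst such target. Table 1 gives the result when $m$ has order $d^\alpha$.

| Number of steps | Acceptance rate with $s_d\Sigma_{T'}$ | Order of $t_{\rm mix}$ with the best $h\Sigma_{T'}$ |
|---|---|---|
| $m=1$ | $\exp\{-\Theta(\sqrt d)\}$ | $d^4$ |
| $0\le\alpha\le1/4$ | $\exp\{-\Theta(d^{1/2-2\alpha})\}$ | $d^{4-8\alpha}$ |
| $1/4\le\alpha\le1/2$ | $\Theta(1)$ | $d^{3-4\alpha}$ |
| $\alpha\ge1/2$ | $\Theta(1)$ | $d$ |

Table 1: *Worst-case performance of the inherited proposal between temperatures 2 and 1.*

There are two thresholds. Order $d^{1/4}$ steps are necessary and sufficient to keep the acceptance rate bounded below. Order $d^{1/2}$ steps are necessary and sufficient to retain a mixing time of order $d$. Between the thresholds the acceptance rate stays bounded away from zero, although the kernel can be polynomially slower than one with the correct covariance.

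### 5.2 The Doubling Ladder

The ladder $\{1,2,4,8,16\}$ of Craiu et al. (2009) ends with a single step from $2$ to $1$. By Theorem 4.3(a) and Lemma 4.4, the inherited kernel can then need $e^{c\sqrt d}$ iterations from a warm start. On the same target, Theorem 4.2 with $\delta=0$ shows that a multiple of $\Sigma_1$ mixes in $O(d)$ iterations. Running more chains at temperature $2$, or running them longer, does not remove this obstruction, since the lower bound already uses the exact matrix $\Sigma_2$.

With $N=Cd$ independent draws from $\pi_2$, the sample covariance is within a factor $2$ of $\Sigma_2$ with high probability (Adamczak et al., 2010). After rescaling, it gives mixing time $O(d^4)$ by Theorem 4.2. Theorem 4.4 shows that every transfer rule with polynomially many draws has worst-case mixing time at least $cd^4/\log^4d$. In this sense, passing on a rescaled sample covariance is optimal up to logarithmic factors.

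## 6 Conclusions and Further Work

For log-concave targets satisfying (A2), we have found the worst-case cost of carrying a random walk proposal from one temperature to the next. A relative temperature change $\delta$ allows a total distortion of order $d\delta^2$ in the standard deviations. Spreading it over about $\sqrt d\,\delta^2$ directions does the most damage to the acceptance rate. Concentrating it in four directions does the most damage after scalar retuning.

Our results concern a fixed kernel and a warm start. They do not determine the total running time of TINCA, which resumes adapting at each temperature and whose chains need not start warm. The time that adaptation needs to recover from a poor inherited proposal remains open. We also do not know whether the logarithm in Theorem 4.4 is necessary, or the best constant in (3).
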